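\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ve}{\boldsymbol{\epsilon}}
\newcommand{\Emarg}{E_{\text{marg}}}
\newcommand{\lb}{\overline{\lambda}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Beyond Concentration:\\ Autonomous Fields Follow the Marginal Energy\\ for Every Data Distribution}
\author{Claude}
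\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autonomous (noise-agnostic) generative model uses one vector field for all noise levels. Sahraee-Ardakan, Delbracio and Milanfar split the optimal field into a natural gradient of the marginal energy, a linear drift and a transport correction. They argue that the correction disappears when the posterior of the noise level concentrates, as it does for low-dimensional data. What happens when the noise level cannot be inferred?

We prove that concentration is unnecessary, and we find the exact worst-case order of the correction. On a fixed range of noise levels, and for normalized data in $\R^D$, the natural gradient has mean square $\Theta(D)$. Under a smooth noise prior, the largest mean square of the correction over all such data is $\Theta(1)$ if the curve $(a(t)^2,b(t)^2)$ of the schedule is a straight line, as in DDPM and EDM. It is $\Theta(\log D)$ otherwise, as in Flow Matching and Equilibrium Matching. For a fixed finite set of noise levels it is $\Theta(\sqrt D)$, and no prior is worse.

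It follows that, for every normalized data distribution, the drift-free field is exactly a Riemannian gradient of the marginal energy, in a nearly conformal metric, on a set of probability $1-o(1)$. We also show that under a smooth prior the marginal and noise-conditional energy gradients differ by only $O(\log D)$ in mean square.
\end{abstract}

\section{Introduction}

Diffusion and flow models \cite{ho,karras,lipman} usually give the network both a noisy sample $\vu$ and its noise level $t$. Autonomous models omit the second input and can still generate well \cite{sun,wang}. Sahraee-Ardakan, Delbracio and Milanfar \cite{source} proposed a geometric explanation based on the marginal energy
\begin{equation}
\Emarg(\vu)=-\log\int p(\vu|t)\,\pi(dt),
\end{equation}
where $\pi$ is the training prior on noise levels. Their main result describes the optimal autonomous field as a Riemannian gradient of $\Emarg$, up to a linear drift and a \emph{transport correction}.

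This description is informative only when the correction is small. The argument for smallness in \cite{source} goes through concentration of the posterior $p(t|\vu)$, which is established for data on a low-dimensional linear subspace and for points approaching a low-dimensional support. For general data the posterior need not concentrate, however large the dimension. The direct Cauchy--Schwarz bound on the correction is then of the same order as the field.

In this paper we remove the structural assumptions on the data and determine how large the correction can be. The argument has four parts:
\begin{enumerate}
\item \textbf{An Exact Identity:} The mean square of the correction is the rate at which added noise degrades the estimate of one bounded scalar. It is therefore $O(\sqrt D)$ for all data and all priors.
\item \textbf{Straight and Curved Schedules:} For smooth priors the bound improves to $O(1)$ or $O(\log D)$, according to the shape of the schedule.
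\item \textbf{Riemannian Structure for Arbitrary Data:} Outside a set of vanishing probability, the correction can be absorbed into an almost conformal metric.
\item \textbf{Sharpness:} We construct data attaining each of the three orders, for every schedule and prior in the corresponding class.
\end{enumerate}

\section{Related Work}

\paragraph{Noise-Blind Denoising.}
Sun et al.\ \cite{sun} studied the removal of noise conditioning and introduced the unified notation used below. Kadkhodaie et al.\ \cite{kadkhodaie} proved posterior concentration and sampling guarantees under low intrinsic dimension. Helbling et al.\ \cite{helbling} quantified the cost of hiding time in spiked covariance models. Shen \cite{shen} found minimax rates for estimating the noise level, for low-dimensional and for strongly log-concave signals, and observed that ambiguity about the level need not separate the Bayes denoisers. The positive results in these works concern data for which the noise level is recoverable. Ours also cover data for which it is not.

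\paragraph{Energy Landscapes \& Autonomous Flows.}
The decomposition we analyze is due to \cite{source}. Querol, Hayashi and Nagahara \cite{querol} noted that for blind additive denoising the correction is itself a gradient, so that the field is a gain times the gradient of a \emph{reweighted} energy. We start from this observation, which by itself does not bound the correction. Lee et al.\ \cite{lee} proved that autonomous Flow Matching transports exactly onto regular manifolds of codimension at least two. That result concerns the endpoints of trajectories, while ours concerns the alignment of the field with $\Emarg$.

\paragraph{Information-Theoretic Tools.}
We use de Bruijn's identity \cite{stam}, in the form that relates mutual information to a difference of Fisher informations \cite{wibisono}. We also use the classical fact that a smooth finite-dimensional parameter carries only logarithmic information \cite{clarke}. Our lower bounds use random coding and soft covering \cite{wyner,han}. Hiding the noise level with a variance mixture, and imitating a Gaussian by a point cloud, both appear in \cite{shen}. Building a metric from an acute-angle condition is standard \cite{barta}, and our formula for it is Powell's symmetric update \cite{powell}.

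\section{Preliminaries: Affine Schedules and Their Shape}

Let the data $X\in\R^D$, the noise level $T\sim\pi$ and the noise $\ve\sim\N(0,\Id)$ be independent. The model observes
\begin{equation}
U=a(T)X+b(T)\ve
\end{equation}
and is trained by least squares to predict $c(T)X+d(T)\ve$. The optimal autonomous field $f^*$ is the conditional expectation of this target given $U$. The optimal conditional field $f^*_t$ also conditions on $T=t$. As in \cite{source}, we write $E_t(\vu)=-\log p(\vu|t)$ and
\begin{equation}
\lambda=\frac ba\,(da-cb),\qquad \lb(\vu)=\E_{t|\vu}[\lambda(t)],\qquad \overline c(\vu)=\E_{t|\vu}[c(t)/a(t)].
\end{equation}
We put $\Lambda=\lambda(T)$ and $L=\max|\lambda|$. The data are \emph{normalized} if $\E\|X\|^2\le D$.

\paragraph{Standing Assumptions.}
The prior is supported in a compact interval $J=[t_{\min},t_{\max}]$ on which $a,b,c,d$ are smooth. On $J$ we assume that $a,b>0$, that $\dot b>0$, that either $\dot a\equiv0$ or $\dot a<0$, and that $\lambda$ is strictly monotone and has no zero. The models in Table~\ref{tab:models} satisfy these conditions for $J\subset(0,1)$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They, and all implied constants, depend only on $a,b,c,d$, $J$ and $\pi$.

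A prior is \emph{smooth} if it has a positive $C^1$ density on $J$, as the uniform prior does. It is \emph{finite} if its support is a finite set with at least two points. A schedule is \emph{straight} if the curve $t\mapsto(a(t)^2,b(t)^2)$ lies on a line, and \emph{curved} otherwise. The linear interpolation of Flow Matching is curved in this sense.

\begin{table}[t]
\centering
\caption{Standard models. The last column is the worst-case mean square of the transport correction under a smooth prior (Theorem~\ref{thm:main}).}
\label{tab:models}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\toprule
\textbf{Model}&$a(t)$&$b(t)$&$\lambda(t)$&\textbf{Shape}&\textbf{Correction}\\
\midrule
DDPM \cite{ho}&$\sqrt{\bar\alpha_t}$&$\sqrt{1-\bar\alpha_t}$&$\sqrt{1-\bar\alpha_t}$&straight&$\Theta(1)$\\
EDM \cite{karras}&$1$&$\sigma_t$&$-\sigma_t^2$&straight&$\Theta(1)$\\
FM \cite{lipman}&$1-t$&$t$&$t/(1-t)$&curved&$\Theta(\log D)$\\
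EqM \cite{wang}&$1-t$&$t$&$t^2/(1-t)$&curved&$\Theta(\log D)$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Geometry of the Transport Correction}

The decomposition of \cite{source} reads
\begin{equation}\label{eq:decomp}
f^*(\vu)=\underbrace{\lb(\vu)\nabla\Emarg(\vu)}_{\text{natural gradient }\vg(\vu)}
+\underbrace{\Cov_{t|\vu}\big(\lambda(t),\nabla E_t(\vu)\big)}_{\text{transport correction }\vC(\vu)}
+\overline c(\vu)\,\vu .
\end{equation}
Differentiating the posterior gives $\vC=-\nabla\lb$ (Lemma~\ref{lem:decomp}). So we must bound the gradient of a bounded scalar. Gaussian integration by parts (Lemma~\ref{lem:stein}) gives the exact identity
\begin{equation}\label{eq:identity}
\E\|\vC(U)\|^2=\E\left[(\Lambda-\lb(U))^2\,\frac{\|\ve\|^2-D}{2b(T)^2}\right].
\end{equation}
Since $\Var\|\ve\|^2=2D$, we obtain, for all data and all priors,
\begin{equation}\label{eq:universal}
\E\|\vC(U)\|^2\le \frac{2L^2}{b(t_{\min})^2}\sqrt{2D}.
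\end{equation}

\subsection{The Limits of the Concentration Argument}

\paragraph{Case 1: High Dimension Without Concentration.}
Let $X\sim\N(0,V\Id)$ with $V$ uniform on $[0,1]$. Even as $D\to\infty$, the observation reveals only $a(T)^2V+b(T)^2$. Under a smooth prior this does not determine $T$.

\paragraph{Case 2: Concentration Without a Vanishing Correction.}
Drop the cutoff for this example. Take $X=0$, $b(t)=\lambda(t)=t$, a uniform prior on $(0,1]$ and $D\ge3$. Given $\vu$, the variable $\chi=\|\vu\|/t$ has density proportional to $\chi^{D-2}e^{-\chi^2/2}$ on $[\|\vu\|,\infty)$, and $\vC(\vu)=\Cov(\chi^{-1},\chi^2)\,\vu/\|\vu\|$. In the limit $\vu\to0$ we have $\E\chi=(D-2)\E\chi^{-1}$ and $\E\chi^2=D-1$. Hence $\|\vC(\vu)\|\to\E\chi^{-1}>0$, although $p(t|\vu)$ converges weakly to a point mass. The pointwise vanishing near the data asserted in \cite{source} therefore fails in general. We measure the correction under the law of $U$ instead.

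\section{Riemannian Gradient Structure for Arbitrary Data}

Define the worst-case size of the correction by
\[
\mathcal C_D=\sup\big\{\E\|\vC(U)\|^2:\ X\in\R^D,\ \E\|X\|^2\le D\big\}.
\]

\begin{theorem}[Exact Order of the Transport Correction]\label{thm:main}
Fix a schedule and a prior satisfying the standing assumptions, and let $D\to\infty$.
\begin{enumerate}
\item[(i)] If the prior is smooth and the schedule is straight, then $\mathcal C_D=\Theta(1)$.
\item[(ii)] If the prior is smooth and the schedule is curved, then $\mathcal C_D=\Theta(\log D)$.
\item[(iii)] If the prior is finite, then $\mathcal C_D=\Theta(\sqrt D)$.
\end{enumerate}
For every prior, $\mathcal C_D=O(\sqrt D)$. This bound and the upper bound in (i) hold without any moment condition on the data.
\end{theorem}

The general bound is \eqref{eq:universal}. We discuss the other two upper bounds next, and the lower bounds in Section~\ref{sec:sharp}.

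\subsection{Regime I: Straight Schedules}

On a straight schedule, a single noising operation, which does not depend on $t$, moves every noise level forward along the schedule. Applying it is the same as shifting the prior. A smooth prior changes little under a small shift, whatever the dimension, and this gives the upper bound in (i). Proposition~\ref{prop:straight} in Appendix~\ref{app:straight} states the constant explicitly. For DDPM with uniform time it stays bounded as $t_{\min}\to0$.

\subsection{Regime II: Curved Schedules}

On a curved schedule, added noise moves the observation off the schedule. To handle this we multiply $U$ by an independent random factor, which spreads the schedule over a two-dimensional region of parameters. Added noise then translates a density on that region. The two parameters carry $O(\log D)$ information, and de Bruijn's identity converts this into the following bound (Appendix~\ref{app:score}).

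\begin{theorem}[The Marginal Energy Determines the Conditional Scores]\label{thm:score}
For a smooth prior, any schedule satisfying the standing assumptions, any $D\ge1$ and any data with finite second moment,
\begin{equation}
\E\|\nabla E_T(U)-\nabla\Emarg(U)\|^2\le K\big(1+\log(D+\E\|X\|^2)\big).
\end{equation}
\end{theorem}

Put $\mathcal G(\vu)=\E_{t|\vu}\|\nabla E_t(\vu)-\nabla\Emarg(\vu)\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|\vC(\vu)\|^2\le\Var_{t|\vu}(\lambda(t))\,\mathcal G(\vu)\le L^2\,\mathcal G(\vu).
\end{equation}
So Theorem~\ref{thm:score} gives the upper bound in (ii). Conversely, the lower bound in (ii) shows that Theorem~\ref{thm:score} is sharp for curved schedules and normalized data.

The theorem also describes the conditional model. For normalized data, $f^*_t(\vu)$ equals $\lambda(t)\nabla\Emarg(\vu)+(c(t)/a(t))\vu$ up to a mean square error $O(\log D)$. To this accuracy, the noise level enters the optimal field only through two known scalars.

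\subsection{Absorbing the Correction into the Metric}

\begin{corollary}[Exact Riemannian Gradient]\label{cor:metric}
For every prior and all normalized data, $\kappa D\le\E\|\vg(U)\|^2\le KD$. Moreover, for each $\varepsilon\in(0,1)$ there are an open set $\Omega\subset\R^D$ and a smooth field of symmetric matrices $\mathbf B$ on $\Omega$ such that
\[
f^*(\vu)-\overline c(\vu)\vu=\lb(\vu)\,\mathbf B(\vu)\nabla\Emarg(\vu),\qquad
\|\mathbf B(\vu)-\Id\|_{\mathrm{op}}<\varepsilon\qquad(\vu\in\Omega),
\]
and $\P(U\notin\Omega)\le K\varepsilon^{-1}\sqrt{(1+\mathcal C_D)/D}$.
\end{corollary}

Up to the fixed sign of $\lambda$, the drift-free field on $\Omega$ is thus the gradient of $\Emarg$ in the metric $(|\lb|\mathbf B)^{-1}$. In the subspace setting of \cite{source}, the correction also tends to zero in absolute terms, and a polylogarithmic codimension is enough.

\begin{corollary}[Data on a Subspace]\label{cor:subspace}
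Suppose the prior is smooth and the data are normalized and lie in a linear subspace of codimension $k\ge1$. Then $\E\|\vC(U)\|^2\le K(1+\log D)^2/k$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Sharpness of the Three Orders}\label{sec:sharp}

A large correction requires two noise levels that explain the same observation, together with evidence between them that is very sensitive to noise. Appendix~\ref{app:lower} gives three constructions.

\begin{itemize}
\item \textbf{Constant Order:} A Gaussian variance mixture leaves $T$ ambiguous. One further coordinate of pure noise then shifts the posterior by a constant amount.
\item \textbf{Order $\sqrt D$:} A random code at capacity changes from detectable to undetectable within a window of noise variances of width $O(D^{-1/2})$. With a finite prior, a constant fraction of the observations can be placed in this window.
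\item \textbf{Order $\log D$:} With a smooth prior we collect a constant from each of many such thresholds. On a curved schedule, the pairing between the two explanations changes with the effective noise level. If the data encode the binary digits of a latent parameter, a different digit decides between the explanations at each of $\Theta(\log D)$ thresholds.
\end{itemize}

\section{Conclusion}

In high dimension, the description of an autonomous field as a Riemannian gradient of the marginal energy holds for every normalized data distribution, whether or not the noise level can be inferred. The worst-case mean square error of this description has order $1$, $\log D$ or $\sqrt D$, depending on the prior and the shape of the schedule, while the gradient term has order $D$.

These results concern the population optimum under the training distribution, and they are not guarantees for a particular sampler. The constants in general depend on the range of noise levels. The lower bounds use specially constructed data, with constants that we have not optimized.

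\newpage
\appendix
\part*{Appendices}

\section{General Identities}

\begin{lemma}[The Correction Is a Gradient; cf.\ \cite{source,querol}]\label{lem:decomp}
Equation \eqref{eq:decomp} holds, and $\vC=-\nabla\lb$.
\end{lemma}

\begin{proof}
All densities involved are positive mixtures of Gaussians with variances bounded below. They are therefore smooth and may be differentiated under the integral. This gives
\begin{equation}\label{eq:tweedie}
\nabla E_T(U)=\E[\ve/b(T)\mid U,T],\qquad \nabla\Emarg(U)=\E[\nabla E_T(U)\mid U].
\end{equation}
The target equals $(c/a)U+\lambda\ve/b$, so $f^*(\vu)=\overline c(\vu)\vu+\E_{t|\vu}[\lambda\nabla E_t]$. This is \eqref{eq:decomp}. Differentiating $\lb=\int\lambda\,e^{\Emarg-E_t}\,\pi(dt)$ gives $\nabla\lb=\E_{t|\vu}[\lambda(\nabla\Emarg-\nabla E_t)]=-\vC$.
\end{proof}

\begin{lemma}[Gradient of a Posterior Mean]\label{lem:stein}
Let $Y=W+\sigma\xi\in\R^n$, where $\xi\sim\N(0,\Id_n)$ is independent of $(W,\sigma,\Lambda,S)$. Suppose that $\Lambda$ is bounded, that $\sigma$ lies between two positive constants, and that $S$ is any random vector of side information. Let $h(y,S)=\E[\Lambda\mid Y=y,S]$. Then
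\[
\E\|\nabla_yh(Y,S)\|^2=\E\left[(\Lambda-h(Y,S))^2\,\frac{\|\xi\|^2-n}{2\sigma^2}\right].
\]
\end{lemma}

\begin{proof}
Condition on $S$. The function $h$ is a ratio of Gaussian mixtures and is smooth. Let $\psi$ be smooth with compact support. For fixed $(W,\sigma,\Lambda)$, integrate by parts twice in $\xi$. This gives
\begin{align*}
\E\Big[\psi\,(\Lambda-h)^2\,\frac{\|\xi\|^2-n}{\sigma^2}\Big]
&=\E\,\Delta_y\big[\psi\,(\Lambda-h)^2\big]\\
&=\E\big[(\Lambda-h)^2\Delta\psi+2\psi\|\nabla h\|^2-(\Lambda-h)(4\nabla\psi\cdot\nabla h+2\psi\Delta h)\big].
\end{align*}
The last term has mean zero because $\E[\Lambda-h\mid Y]=0$. Take $\psi(y)=\psi_0(y/R)$, with $\psi_0\ge0$ radially nonincreasing and equal to $1$ near the origin. As $R\to\infty$ we have $\psi\uparrow1$ and $\Delta\psi\to0$ uniformly. Apply monotone and dominated convergence, and then average over $S$.
\end{proof}

Taking $Y=U$ proves \eqref{eq:identity}. Now let $h$ and $\tilde h$ be the posterior means for two choices of side information. Subtracting the two identities and using Cauchy--Schwarz gives
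\begin{equation}\label{eq:stable}
\big|\,\E\|\nabla_yh\|^2-\E\|\nabla_y\tilde h\|^2\big|\le K\sqrt n\,\|h-\tilde h\|_{L^2}.
\end{equation}

\begin{lemma}[Dependence on the Parameters]\label{lem:kl}
For $W\in\R^n$ and independent $\xi\sim\N(0,\Id_n)$, let $q_{\alpha,\beta}$ be the law of $\alpha W+\sqrt\beta\,\xi$. If $\beta,\beta'$ lie in a fixed compact subset of $(0,\infty)$, then
\[
\KL(q_{\alpha,\beta}\|q_{\alpha',\beta'})\le K(n+\E\|W\|^2)\big((\alpha-\alpha')^2+(\beta-\beta')^2\big).
\]
\end{lemma}

\begin{proof}
By joint convexity, the divergence is at most its conditional value given $W$, averaged over $W$. That average is
$\frac{(\alpha-\alpha')^2}{2\beta'}\E\|W\|^2+\frac n2\big(\frac\beta{\beta'}-1-\log\frac\beta{\beta'}\big)$.
\end{proof}

\section{A Dimension-Free Bound for Straight Schedules}\label{app:straight}

On a straight schedule, $a^2=a_0^2(1-\gamma b^2)$ for constants $a_0>0$ and $\gamma\ge0$. Let $v(\tau)=(1-e^{-\gamma\tau})/\gamma$, with $v(\tau)=\tau$ if $\gamma=0$. Reparametrize time by $b^2=v(\tau)$, so that $a=a_0e^{-\gamma\tau/2}$. Let $\rho$ be the prior density of $\tau$, and extend $\rho$ and $\lambda\rho$ by zero to $\R$. Write $\mathsf V(\cdot)$ for the total variation of a function on $\R$. For a smooth prior, $\mathsf V(\rho)$ and $\mathsf V(\lambda\rho)$ are finite.

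\begin{proposition}\label{prop:straight}
For a straight schedule, a smooth prior, every $D$ and every data distribution,
\[
\E\|\vC(U)\|^2\le L^2\,\mathsf V(\rho)+2L\,\mathsf V(\lambda\rho).
\]
\end{proposition}

\begin{proof}
For $\tau>0$, let $q_\tau$ be the density of $a_0e^{-\gamma\tau/2}X+\sqrt{v(\tau)}\,\ve$. With an independent $Z\sim\N(0,\Id)$, put $U_s=e^{-\gamma s/2}U+\sqrt{v(s)}\,Z$. Since $e^{-\gamma s}v(\tau)+v(s)=v(\tau+s)$, the density of $U_s$ given $\tau$ is $q_{\tau+s}$.

Write $h=\lb$. Because $\E[\Lambda\mid U,Z]=h(U)$,
\begin{align*}
\E(h(U_s)-h(U))^2
&=\E[h(U_s)^2-2\Lambda h(U_s)]-\E[h(U)^2-2\Lambda h(U)]\\
&=\iint\Big\{h^2\,[\rho(\tau-s)-\rho(\tau)]-2h\,[(\lambda\rho)(\tau-s)-(\lambda\rho)(\tau)]\Big\}\,q_\tau\,d\vu\,d\tau\\
&\le s\,\big(L^2\,\mathsf V(\rho)+2L\,\mathsf V(\lambda\rho)\big).
\end{align*}
The last step uses $|h|\le L$ and $\|F(\cdot-s)-F\|_{L^1}\le s\mathsf V(F)$. As $s\downarrow0$, the quotient $(h(U_s)-h(U))/\sqrt s$ converges pointwise to $\nabla h(U)\cdot Z$, whose mean square is $\E\|\vC(U)\|^2$. Fatou's lemma completes the proof.
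\end{proof}

For example, take DDPM with uniform time and $\bar\alpha_t=\exp(-\int_0^t\beta)$, where $\beta>0$ is smooth and nondecreasing. Then $\rho=1/(|J|\beta)$ is nonincreasing on its support, and $\lambda\le1$ is increasing. Both variations are at most $2\max\rho$, so the bound is at most $6/(|J|\beta(0))$.

\section{Marginal and Conditional Energy Gradients}\label{app:score}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
\textbf{1. Random Dilation.} Let $R$ be uniform on $[1,2]$ and independent of everything else. Put $Y=RU$ and $\vartheta=(Ra(T),R^2b(T)^2)$. Given $\vartheta=\theta=(\alpha,\beta)$, the vector $Y$ has the density $q_\theta$ of $\alpha X+\sqrt\beta\,\ve$. Let $q$ be the marginal density of $Y$.

By scaling, $\nabla E_T(U)=-R\,\nabla\log q_\vartheta(Y)$. By \eqref{eq:tweedie} and independence, $\nabla\Emarg(U)$ is the best mean square approximation of $\nabla E_T(U)$ by a function of $(U,R)$. Comparing it with $-R\,\nabla\log q(Y)$ gives
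\begin{equation}\label{eq:dilate}
\E\|\nabla E_T(U)-\nabla\Emarg(U)\|^2\le4\mathcal F,\qquad
\mathcal F:=\E\|\nabla\log q_\vartheta(Y)-\nabla\log q(Y)\|^2 .
\end{equation}

\textbf{2. The Parameter Density.} The map $(r,t)\mapsto(ra,r^2b^2)$ has Jacobian $2r^2b(a\dot b-\dot ab)>0$. It is injective because $b^2/a^2$ is strictly increasing. Hence $\vartheta$ has a density $\rho$ supported on a compact region $\mathcal P$ bounded by four smooth arcs. On $\mathcal P$, this density is bounded and has bounded gradient. Let $\rho_s(\alpha,\beta)=\rho(\alpha,\beta-s)$. For $0<s,\delta\le1$ and $\theta\in\mathcal P$,
\begin{equation}\label{eq:bv}
\|\rho_s-\rho\|_{L^1}\le Ks,\qquad \int_{B(\theta,\delta)}\rho\ge\kappa\delta^2 .
\end{equation}
For the first bound, the points within distance $s$ of $\partial\mathcal P$ have area $O(s)$. At all other points, $|\rho_s-\rho|\le Ks\,\mathbf 1_{\mathcal P}$. The second bound holds because the map is Lipschitz and the density of $(R,T)$ is bounded below on $[1,2]\times J$.

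\textbf{3. De Bruijn's Identity.} This identity \cite{stam} states the following. If $W$ has finite second moment and $Z$ is an independent standard Gaussian, then for $s>0$ the derivative in $s$ of the differential entropy of $W+\sqrt sZ$ is half the Fisher information of $W+\sqrt sZ$.

Let $\mathcal I(s)$ be the mutual information between $\vartheta$ and $Y+\sqrt sZ$. Both $q$ and every $q_\theta$ are convolutions with $\N(0,b(t_{\min})^2\Id)$, so the identity applies to them at $s=0$. The conditional Fisher informations are at most $D/b(t_{\min})^2$, so we may differentiate under the average over $\vartheta$. Since $\nabla\log q(Y)=\E[\nabla\log q_\vartheta(Y)\mid Y]$, we get
\begin{equation}\label{eq:debruijn}
-2\,\mathcal I'(0)=\E\|\nabla\log q_\vartheta(Y)\|^2-\E\|\nabla\log q(Y)\|^2=\mathcal F .
\end{equation}

\textbf{4. Added Noise as a Shift of the Prior.} The density of $Y+\sqrt sZ$ is $q^s=\int q_\theta\,\rho_s(\theta)\,d\theta$. We have
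\[
\mathcal I(s)=\int\KL(q_\theta\|q^s)\,\rho_s\,d\theta,\qquad
\mathcal I(0)=\int\KL(q_\theta\|q^s)\,\rho\,d\theta-\KL(q\|q^s).
\]
Divergences are nonnegative and $(\rho-\rho_s)_+$ is supported on $\mathcal P$. So \eqref{eq:bv} gives
\[
\mathcal I(0)-\mathcal I(s)\le Ks\,\sup_{\theta\in\mathcal P}\KL(q_\theta\|q^s).
\]
Let $M=D+\E\|X\|^2$, $\delta=M^{-1/2}$ and $s<\delta$. For $\theta\in\mathcal P$, the ball $B(\theta,2\delta)$ has $\rho_s$-mass at least $\kappa\delta^2$. Hence $q^s\ge\kappa\delta^2\bar q$, where $\bar q$ is a mixture of densities $q_{\theta'}$ with $\theta'\in B(\theta,2\delta)\cap\operatorname{supp}\rho_s$. By convexity and Lemma~\ref{lem:kl},
\[
\KL(q_\theta\|q^s)\le\log\frac1{\kappa\delta^2}+KM\delta^2\le K+\log M .
\]
Letting $s\downarrow0$ gives $-\mathcal I'(0)\le K(1+\log M)$. Now use \eqref{eq:dilate} and \eqref{eq:debruijn}.
\end{proof}

\section{Derivation of the Corollaries}\label{app:cor}

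\begin{proof}[Proof of Corollary~\ref{cor:metric}]
The bound $\E\|\vg\|^2\le KD$ follows from \eqref{eq:tweedie} and Jensen's inequality. Also by \eqref{eq:tweedie},
\[
\langle U,\nabla\Emarg(U)\rangle=\E\big[\|\ve\|^2+(a/b)\langle X,\ve\rangle\,\big|\,U\big].
\]
This variable has mean $D$ and variance at most $KD$. Since $\E\|U\|^2\le KD$ and $|\lb|\ge\min|\lambda|>0$, Cauchy--Schwarz gives $\E\|\vg\|^2\ge\kappa D$. By Chebyshev's inequality, $\|U\|\,\|\vg(U)\|\ge\kappa D$ with probability at least $1-K/D$.

Let $\Omega=\{\|\vC\|<\varepsilon\|\vg\|/2\}$. By Markov's inequality and Cauchy--Schwarz,
\[
\P(U\notin\Omega)\le\frac KD+\P\big(\|U\|\,\|\vC(U)\|\ge\kappa\varepsilon D/2\big)\le\frac KD+\frac K\varepsilon\sqrt{\frac{\mathcal C_D}D}.
\]
On $\Omega$ we have $\vg\neq0$, and we define
\[
\mathbf B=\Id+\frac{\vC\vg^\top+\vg\vC^\top}{\|\vg\|^2}-\frac{\langle\vC,\vg\rangle\,\vg\vg^\top}{\|\vg\|^4}.
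\]
Then $\mathbf B\vg=\vg+\vC$. Splitting $\vC$ into parts parallel and orthogonal to $\vg$ gives the Frobenius norm
$\|\mathbf B-\Id\|_F^2=(\|\vC_\parallel\|^2+2\|\vC_\perp\|^2)/\|\vg\|^2<\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subspace}]
Let $P$ project onto the orthogonal complement of the subspace, and put $\hat b=\|PU\|/\sqrt k=b(T)\|P\ve\|/\sqrt k$. Gaussian concentration of the norm gives $\|\hat b-b(T)\|_{L^{2r}}\le K\sqrt{r/k}$ for $r\ge1$. The gain $\lambda$ is a Lipschitz function of $b$, and we extend this function to $\R$. Evaluating it at $\hat b$ gives an estimator of $\Lambda$, whence $\|\Var(\Lambda\mid U)\|_{L^r}\le Kr/k$.

Theorem~\ref{thm:score} gives $\|\mathcal G\|_{L^1}\le K(1+\log D)$, and \eqref{eq:tweedie} gives $\|\mathcal G\|_{L^2}\le KD$. For $r\ge2$, \eqref{eq:cs} and H\"older's inequality give
\[
\E\|\vC\|^2\le\|\Var(\Lambda\mid U)\|_{L^r}\,\|\mathcal G\|_{L^1}^{1-2/r}\,\|\mathcal G\|_{L^2}^{2/r}.
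\]
Take $r=2+\log D$.
\end{proof}

\section{Derivation of the Lower Bounds}\label{app:lower}

\subsection{Case (i): Constant Order}

Let the prior be smooth. Take $X=(0,\sqrt V\xi_2,\dots,\sqrt V\xi_D)$, where $V$ is uniform on $[0,1]$ and the $\xi_j$ are independent standard Gaussians. Realize all dimensions on one probability space, and put $\beta=a(T)^2V+b(T)^2$.

The sequence $U_2,U_3,\dots$ determines $\beta$ almost surely, and given $\beta$ it is independent of $(T,U_1)$. By martingale convergence, $\lb(U_1,\dots,U_D)\to\tilde h:=\E[\Lambda\mid U_1,\beta]$ in $L^2$. By \eqref{eq:stable} with $n=1$, we get $\E(\partial_1\lb)^2\to\E(\partial_1\tilde h)^2$. Moreover,
\[
\partial_1\tilde h=-U_1\Cov\big(\lambda(T),b(T)^{-2}\mid U_1,\beta\big).
\]
The triple $(T,U_1,\beta)$ has a joint density, and $\lambda$ and $b^{-2}$ are strictly monotone. So the covariance is nonzero almost surely, and $\liminf_D\mathcal C_D>0$. \qed

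\subsection{A Bit with a Sharp Noise Threshold}

For a law $Q$ on $\R^n$, write $Q^\eta=Q*\N(0,\eta\Id)$. Given two laws $Q_0,Q_1$, let $s$ be a fair bit and let $Y\sim Q_s^\eta$. Define
\[
g_\eta(y)=\P(s=1\mid Y=y),\qquad \Gamma(\eta)=\E\|\nabla g_\eta(Y)\|^2 .
\]

\begin{lemma}[Threshold Pair]\label{lem:code}
Fix $\eta_0>0$. There is a constant $K_0=K_0(\eta_0)$ with the following property. Let $\eta_*\in[\eta_0/2,\eta_0]$, $0<\delta\le\eta_0/4$ and $\varepsilon:=K_0/(n\delta^2)\le1/6$. Then there are laws $Q_0,Q_1$ on $\R^n$, with second moments at most $4n$, such that
\[
\TV(Q_0^\eta,Q_1^\eta)\le\varepsilon\quad\text{for all }\eta\ge\eta_*+\delta,
\qquad\int_{\eta_*-\delta}^{\eta_*+\delta}\Gamma(\eta)\,d\eta\ge\frac18 .
\]
\end{lemma}

\begin{proof}
Put $H(\eta)=\frac n2\log(1+1/\eta)$, $H_*=H(\eta_*)$ and $\eta_\pm=\eta_*\pm\delta$. Let $Q_0=\N(0,\Id)$. Let $Q_1$ be uniform on $M=\lceil e^{H_*}\rceil$ independent samples $w_1,\dots,w_M$ from $Q_0$. The log-likelihood ratio of $\N(w,\eta\Id)$ to $Q_0^\eta$ is
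\[
\iota(w,y)=H(\eta)-\frac{\|y-w\|^2}{2\eta}+\frac{\|y\|^2}{2(1+\eta)}.
\]
When $w\sim Q_0$ and $y\sim\N(w,\eta\Id)$, it has mean $H(\eta)$ and variance at most $2n$. Choose $x=\kappa n\delta$, with $\kappa=\kappa(\eta_0)$, so that $|H(\eta_\pm)-H_*|\ge2x$.

At $\eta=\eta_-$, consider the set of $y$ such that $\iota(w_j,y)>H_*+x$ for some $j$. Its $Q_0^\eta$-probability is at most $Me^{-H_*-x}\le2e^{-x}$. By Chebyshev's inequality, its expected $Q_1^\eta$-probability is at least $1-2n/x^2$. So $\E[1-\TV]\le2e^{-x}+2n/x^2$.

At $\eta=\eta_+$, write $dQ_1^\eta/dQ_0^\eta=M^{-1}\sum_je^{\iota(w_j,y)}$, which has mean $1$ over the samples for each $y$. Split each term according to whether $\iota\le H_*-x$. Averaged over $y\sim Q_0^\eta$, the low part has variance at most $e^{H_*-x}/M\le e^{-x}$, and the high part has mean at most $2n/x^2$. So $\E\TV\le\frac12e^{-x/2}+2n/x^2$.

Both bounds are $O(n/x^2)=O(1/(n\delta^2))$. By Markov's inequality there is a choice of samples for which these two errors and the second moment of $Q_1$ are each at most four times their means. For a suitable $K_0$ we then have $\TV\ge1-\varepsilon$ at $\eta_-$ and $\TV\le\varepsilon$ at $\eta_+$. Further convolution cannot increase $\TV$, which proves the first claim.

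For the second claim, let $\mathcal R(g,\eta)=\E(s-g(Y))^2$ for measurable $g$ with values in $[0,1]$. Let $e(\eta)=\min_g\mathcal R(g,\eta)=\mathcal R(g_\eta,\eta)$. Write $Y=W+\sqrt\eta\,\xi$ with $W\sim Q_s$. Differentiating the Gaussian density gives
\[
\partial_\eta\mathcal R(g,\eta)=\E\big[(s-g(Y))^2(\|\xi\|^2-n)\big]/(2\eta),
\]
which is bounded uniformly in $g$. So $e$ is Lipschitz on $[\eta_-,\eta_+]$. Wherever $e$ is differentiable, its derivative equals this expression at $g=g_\eta$, which is $\Gamma(\eta)$ by Lemma~\ref{lem:stein}. If $q_0,q_1$ are the densities of $Q_0^\eta,Q_1^\eta$, then $e=\frac12\int q_0q_1/(q_0+q_1)$. This lies between $(1-\TV)/4$ and $(1-\TV)/2$. Therefore
$\int\Gamma=e(\eta_+)-e(\eta_-)\ge\frac{1-\varepsilon}4-\frac\varepsilon2\ge\frac18$.
\end{proof}

\subsection{Data with Two Explanations}\label{app:two}

Cases (ii) and (iii) use the same kind of data. Fix $t_1<t_2$ in $J$, to be chosen in each case, and set
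\[
\alpha_0=\frac{a(t_2)}4,\qquad A_i=\frac{\alpha_0}{a(t_i)},\qquad
\eta_0=1+\frac{b(t_2)^2}{\alpha_0^2},\qquad v_i=\eta_0-\frac{b(t_i)^2}{\alpha_0^2}\ge1 .
\]
The data are
\begin{equation}\label{eq:data}
X=A_I\big((W,\mathbf 1_N)+\sqrt V\,\xi\big)\in\R^{mn}\times\R^N,\qquad D=mn+N .
\end{equation}
Here $I\in\{1,2\}$ is a random label, $V$ is a random variance with $|V-v_I|\le1/2$, $\mathbf 1_N$ is the all-ones vector, and $\xi$ is an independent standard Gaussian. Given $(I,V)$, the vector $W$ consists of $m$ independent blocks in $\R^n$, each drawn from one member of a threshold pair.

We have $\E\|X\|^2\le D\,\E[A_I^2(4+V)]$. On $\{I=2\}$ the quantity $A_I^2(4+V)$ is at most $1/2$. Fix $\P(I=1)\in(0,1/2]$ so small that $\P(I=1)A_1^2(5+v_1)\le1/2$. The data are then normalized.

The observation has the form
\[
U=\alpha\big((W,\mathbf 1_N)+\sqrt\eta\,\xi'\big),\qquad
\alpha=A_Ia(T),\qquad \eta=V+b(T)^2/\alpha^2,
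\]
where $\xi'$ is standard Gaussian and independent of $(T,I,V,W)$. In the rest of this appendix $\vartheta=(\alpha,\eta)$. It ranges over a fixed compact subset of $(0,\infty)^2$. Write $U'$ for the first $mn$ coordinates of $U$, and call the last $N$ coordinates the \emph{pilot}. Given $\vartheta$, the pilot is an i.i.d.\ $\N(\alpha,\alpha^2\eta)$ sample, independent of $(T,U')$. Hence
\[
\tilde h=\tilde h_\vartheta(U'):=\E[\Lambda\mid U',\vartheta]=\E[\Lambda\mid U,\vartheta].
\]
Apply \eqref{eq:stable} with $Y=U'$, taking first the pilot and then $\vartheta$ as side information. With $\nabla_k$ the gradient in block $k$, this gives
\begin{equation}\label{eq:reduce}
\E\|\vC(U)\|^2\ge\sum_k\E\|\nabla_k\tilde h\|^2-K\sqrt{mn}\,\|\lb-\tilde h\|_{L^2}.
\end{equation}

\begin{lemma}[A Deciding Block]\label{lem:decide}
Suppose the following hold conditionally on $\vartheta=(\alpha,\eta)$.
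\begin{enumerate}
\item[(a)] Both labels have probability at least $\kappa$. The label determines $\Lambda$, and the two values $\lambda_1,\lambda_2$ differ by at least $\kappa$.
\item[(b)] Given the label, the blocks are independent. The two labels use different members of the threshold pair in block $k$.
\item[(c)] Under the two labels, the joint laws of the other blocks of $U'$ are within total variation distance $1/6$.
\end{enumerate}
Then $\E[\|\nabla_k\tilde h\|^2\mid\vartheta]\ge\kappa'\,\Gamma_k(\eta)$ for a constant $\kappa'>0$, where $\Gamma_k$ is the function $\Gamma$ of the pair in block $k$.
\end{lemma}

\begin{proof}
Let $\varsigma$ be the logistic function, and write $g_\eta=\varsigma(\ell_k)$ for the pair in block $k$. Then
\[
\tilde h=\lambda_2+(\lambda_1-\lambda_2)\,\varsigma\big(\ell_0+\ell_{\rm rest}\pm\ell_k(\vu_k/\alpha)\big).
\]
Here $\ell_0$ is the log-odds of the labels given $\vartheta$, so $|\ell_0|\le K$, and $\ell_{\rm rest}$ is the log-likelihood ratio of the other blocks.

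For densities $p$ and $p'$, the sets $\{p>2p'\}$ and $\{p'>2p\}$ have $p$-probability at most $2\TV(p,p')$ and $\TV(p,p')$ respectively. So under either label, $|\ell_{\rm rest}|\le\log2$ with probability at least $1/2$, independently of block $k$. The function $\varsigma'$ is even and satisfies $\varsigma'(x+y)\ge e^{-|y|}\varsigma'(x)$. On this event, $\|\nabla_k\tilde h\|$ is therefore at least a constant times $\|(\nabla g_\eta)(\vu_k/\alpha)\|$. Square, and average over block $k$ and the label.
\end{proof}

\subsection{Case (iii): Finite Priors}

Let $t_1<t_2$ be atoms of the prior. Take $m=1$, $n=\lfloor D/2\rfloor$ and $\delta=\sqrt{6K_0/n}$. For large $D$, Lemma~\ref{lem:code} with $\eta_*=\eta_0$ gives a pair $Q_0,Q_1$ and a point $\eta^\circ\in[\eta_0-\delta,\eta_0+\delta]$ with $\Gamma(\eta^\circ)\ge1/(16\delta)\ge\kappa\sqrt D$. In \eqref{eq:data}, take $V=v_I+\eta^\circ-\eta_0$ and $W\sim Q_{I-1}$.

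Then $\vartheta$ takes values in a translate of a fixed finite set. By Gaussian and $\chi^2$ tail bounds, the sample mean and variance of the pilot identify $\vartheta$ except with probability $Ke^{-\kappa D}$. Since $\lb$ is the best approximation of $\tilde h$ by a function of $U$, we get $\|\lb-\tilde h\|_{L^2}^2\le Ke^{-\kappa D}$.

The event $\vartheta=(\alpha_0,\eta^\circ)$ occurs exactly when $T=t_I$. It has constant probability, and Lemma~\ref{lem:decide} applies on it, with no other blocks. By \eqref{eq:reduce}, $\E\|\vC(U)\|^2\ge\kappa\sqrt D-o(1)$. \qed

\subsection{Case (ii): Curved Schedules}

\textbf{1. Use of Curvature.} A curved schedule has $\dot a<0$. Write $a^2=\psi(b^2)$, so that $\psi'<0$ and $\psi''\not\equiv0$. The function $\omega(x)=\psi(x)/\psi'(x)-x$ is negative. It is not constant, because $\omega'=-\psi\psi''/(\psi')^2$. Choose interior points $t_1<t_2$ of $J$ with $\omega(b(t_1)^2)\neq\omega(b(t_2)^2)$, and use them in Appendix~\ref{app:two}.

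For $\alpha$ near $\alpha_0$, define $t_i(\alpha)$ by $A_ia(t_i(\alpha))=\alpha$, and put $\phi_i(\alpha)=b(t_i(\alpha))^2/\alpha^2$. Differentiating $\alpha^2=A_i^2\psi(b^2)$ gives
\[
\phi_i'(\alpha)=2\alpha^{-3}\,\omega\big(b(t_i(\alpha))^2\big).
\]
Fix a closed interval $\mathcal A$ centered at $\alpha_0$ on which $\phi_1'$ and $\phi_2'$ are nonzero and distinct, $t_1(\alpha)\ne t_2(\alpha)$, and $|\phi_i-\phi_i(\alpha_0)|\le1/2$. Let $G$ be a function on $\mathcal A$ with
\[
G'=\big(1/\phi_1'-1/\phi_2'\big)^{-1}.
\]

\textbf{2. The Data.} For large $D$, put
\[
m=\Big\lfloor\frac{\log_2D}{65}\Big\rfloor,\qquad n=2^{9m},\qquad\delta=2^{-4m},\qquad N=D-mn\ge2^{64m}.
\]
Index the blocks by $k=2m+1,\dots,3m$. Let $(Q_{k,0},Q_{k,1})$ be the pair from Lemma~\ref{lem:code} with threshold $\eta_k=\eta_0-2^{-k}$. Its error is $\varepsilon=K_02^{-m}$.

Let $\zeta$ be uniform on $\mathcal A$ and independent of $I$. In \eqref{eq:data}, take $V=\eta_0-\phi_I(\zeta)$, and draw block $k$ from $Q_{k,s_k(\zeta)}$, where
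\[
s_k(z)=\lfloor2^kG(z)\rfloor\bmod2 .
\]
For each label $i$, the map $(T,\zeta)\mapsto\vartheta$ is triangular, with nonvanishing diagonal derivatives $A_i\dot a$ and $-\phi_i'$. It is a diffeomorphism of $J\times\mathcal A$ onto a region $\mathcal P_i$ that does not depend on $D$. So $(\vartheta,I)$ determines $(T,\zeta)$. The density of $\vartheta$ on the event $\{I=i\}$ is $C^1$ on $\mathcal P_i$, with bounded gradient, and lies between two positive constants there.

\textbf{3. Each Block Contributes a Constant.} Fix $k$. Let $\alpha$ lie in the middle half of $\mathcal A$, let $|\eta-\eta_k|\le\delta$, and put $x=\eta_0-\eta=2^{-k}+O(\delta)$. For large $m$, the point $(\alpha,\eta)$ lies in $\mathcal P_1\cap\mathcal P_2$. Under label $i$ it corresponds to $T=t_i(\alpha)$ and to $\zeta=z_i$, where
\[
z_i(\alpha,\eta)=\phi_i^{-1}\big(\phi_i(\alpha)+x\big)=\alpha+x/\phi_i'(\alpha)+O(x^2).
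\]
Since $k>2m$, we have $x^2=O(\delta)$. By the definition of $G$,
\begin{equation}\label{eq:shift}
G(z_1)-G(z_2)=x+O(x^2)=2^{-k}+O(\delta).
\end{equation}

Call $\alpha$ \emph{good} if $G(z_2(\alpha,\eta_k))$ is at distance at least $2^{-3m}/4$ from $2^{-3m}\mathbb Z$. The derivative of $\alpha\mapsto G(z_2(\alpha,\eta_k))$ is bounded above and away from zero in absolute value, uniformly in $k$. So for large $m$ the good values have Lebesgue measure at least $\kappa$.

Let $\alpha$ be good. Moving $\eta$ within the window changes $G(z_2)$ by $O(\delta)$, and $\delta=o(2^{-3m})$. By \eqref{eq:shift}, the numbers $G(z_2)$ and $G(z_1)-2^{-k}$ then lie in the same dyadic interval of length $2^{-3m}$. Hence
\[
\lfloor2^jG(z_1)\rfloor=\lfloor2^jG(z_2)\rfloor+2^{j-k}\qquad(k\le j\le3m).
\]
The two labels therefore use different laws in block $k$ and the same law in every block $j>k$. For $j<k$ we have $\eta\ge\eta_j+2^{-k}-\delta\ge\eta_j+\delta$. So the observed laws of all blocks other than $k$ are jointly within total variation distance $m\varepsilon$, which is at most $1/6$ for large $m$. Lemmas~\ref{lem:decide} and~\ref{lem:code} now give
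\begin{equation}\label{eq:eachblock}
\E\|\nabla_k\tilde h\|^2\ge\kappa\int_{\eta_k-\delta}^{\eta_k+\delta}\Gamma_k(\eta)\,d\eta\ge\frac\kappa8,
\end{equation}
with $\kappa$ independent of $k$ and $m$.

\textbf{4. The Pilot Replaces the Side Information.} Let $r=2^{-16m}$. The sample mean and variance of the pilot estimate $\alpha$ and $\alpha^2\eta$ with mean square error $O(1/N)$. By Chebyshev's inequality, the resulting estimate $\hat\vartheta$ satisfies
\[
\P(\|\hat\vartheta-\vartheta\|>r)\le K/(Nr^2)\le Kr .
\]
Consider the boundaries of $\mathcal P_1$ and $\mathcal P_2$, together with the images, under both labels, of the segments $J\times\{z\}$ with $G(z)\in2^{-3m}\mathbb Z$. These are $O(2^{3m})$ curves of bounded length. So $\vartheta$ is within distance $r$ of one of them with probability at most $K2^{3m}r$.

Let $\theta\in\mathcal P_1\cup\mathcal P_2$ be farther than $r$ from all these curves, and let $\|\theta'-\theta\|\le r$. The same labels are possible at $\theta$ and $\theta'$, and each label has the same digits $s_k$ at both points. The label probabilities and the corresponding values of $\Lambda$ differ by $O(r)$. By Lemma~\ref{lem:kl} and Pinsker's inequality, the laws of $U'$ given the label differ by at most $K\sqrt{mn}\,r$ in total variation. Hence, uniformly over measurable $g$ with $|g|\le L$,
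\[
\big|\,\E[(\Lambda-g(U'))^2\mid\vartheta=\theta]-\E[(\Lambda-g(U'))^2\mid\vartheta=\theta']\,\big|\le K\sqrt{mn}\,r .
\]
It follows that $\tilde h_{\theta'}$, the minimizer at $\theta'$, has excess risk at most $2K\sqrt{mn}\,r$ at $\theta$.

Set $\tilde h_{\theta'}=0$ for $\theta'\notin\mathcal P_1\cup\mathcal P_2$. The estimator $\tilde h_{\hat\vartheta}(U')$ is a function of $U$, and $\hat\vartheta$ is independent of $(\Lambda,U')$ given $\vartheta$. On the two exceptional events above, the excess risk is at most $4L^2$. Since $\sqrt{mn}\le2^{5m}$,
\begin{align*}
\|\lb-\tilde h\|_{L^2}^2
&=\E(\Lambda-\lb)^2-\E(\Lambda-\tilde h)^2\\
&\le\E\big(\Lambda-\tilde h_{\hat\vartheta}(U')\big)^2-\E(\Lambda-\tilde h)^2
\le K\big(2^{3m}+\sqrt{mn}\big)\,r\le K2^{-11m}.
\end{align*}
Substituting this bound and \eqref{eq:eachblock} into \eqref{eq:reduce} gives
\[
\E\|\vC(U)\|^2\ge\kappa m-K2^{-m/2}.
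\]
Since $m=\Theta(\log D)$, this proves the lower bound in (ii) and completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
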